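# A Short Metric Proof of Dunn's Theorem on Optimal Fuzzy Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunn proved that, for $n$ data points in a real inner product space, the membership functions of a global minimizer of the fuzzy $k$-means criterion approach the characteristic functions of a maximally separated $k$-partition as its separation index grows, with $n$, $k$ and the exponent $\omega\ge 1$ held fixed. We derive this theorem, with the original constants, from the triangle inequality and a counting step. The proof uses neither centroids nor stationarity conditions, and it is valid in any metric space provided that the data points are allowed as cluster centers. A separate short argument recovers Dunn's bound on the total misplaced membership in inner product spaces.

## 1. Introduction

In [1], Dunn introduced a fuzzy form of the $k$-means criterion and gave examples suggesting that its minimizers are nearly hard when the data fall into compact, widely spaced clusters. He proved this in [2, Theorem 6], with an explicit error estimate [2, (21)]. His argument first identifies the optimal centers as weighted centroids, a step whose details are omitted there. It then eliminates the centers by a weighted identity for pairwise distances, estimates the resulting multiple sum from below, and compares it with an upper bound obtained from convex hulls. We know of no later simplification.

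In this paper the centers are left where they are, and we never need to locate them. If a fuzzy cluster gives substantial weight to two widely separated sets, its center is far from one of them, and the criterion is large. This observation gives Dunn's estimate in a single chain of inequalities (Theorem 1), and his main theorem follows by counting (Theorem 2). Neither proof uses linear structure. The summed inequality [2, Theorem 5] is no longer needed as an intermediate step, but it is of interest in itself, and Section 4 gives it a short proof in its original inner product setting.

The comparison with a hard partition and the final counting step are taken from [2]. Our contribution is the passage between them. Its closest relative known to us is Kłopotek's proof that a sufficiently separated partition is optimal for hard $k$-means [3, Theorem 1]. That proof also charges a cluster for containing two distant points, but it works with the pairwise form of the criterion. Section 4 uses the classical variance identity [4] and a half-gap argument familiar from error bounds for hard $k$-means, as in [5, Lemma 5.3]. No result from these sources is assumed below.

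## 2. Partitions and Their Separation

Let $X$ be a set of $n$ points in a metric space $(V,d)$, and let $2\le k\le n$. For a partition $P=\{X_1,\dots,X_k\}$ of $X$ into nonempty sets, let $\delta>0$ be the least distance between points of different sets, and let $D$ be the greatest distance between points of the same set. The separation index of $P$ is

$$\alpha=\alpha(k,P)=\delta/D. \tag{1}$$

When $D=0$ we put $\alpha=\infty$ and $1/\alpha=0$. The largest index of a $k$-partition of $X$ is written $\bar\alpha(k)$, and a partition attaining it is called *maximally separated*.

For inner product spaces, [2] also considers an index $\beta$ in which $\delta$ is replaced by the least distance from one set of $P$ to the convex hull of another. A set lies in its convex hull, so $\beta\le\alpha$. Hence a partition with large $\beta$ has large $\alpha$, and it suffices to treat $\alpha$.

## 3. Optimal Fuzzy Partitions of Separated Data

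A *fuzzy $k$-partition* of $X$ is a family $u=(u_1,\dots,u_k)$ of functions $X\to[0,1]$, none identically zero, such that

$$\sum_{i=1}^k u_i(x)=1\qquad\text{for all }x\in X. \tag{2}$$

Fix an exponent $\omega\ge1$ and a set $\mathcal L$ of allowed centers, with $X\subset\mathcal L\subset V$. For $v=(v_1,\dots,v_k)\in\mathcal L^k$, put

$$J_\omega(u,v)=\sum_{i=1}^k\sum_{x\in X}u_i(x)^\omega\, d(x,v_i)^2. \tag{3}$$

The setting of [2] is the case in which $V$ is a real inner product space and $\mathcal L$ is the linear span of $X$.

From now on, $(u',v')$ is any global minimizer of (3), $J'$ is the minimum value, and $P$ is any $k$-partition of $X$. The weight that the $i$th fuzzy cluster gives to $X_q$ is

$$m_i(q)=\sum_{x\in X_q}u_i'(x)^\omega .$$

For each $i$, let $\gamma(i)$ be any index $q$ that maximizes $m_i(q)$. Equivalently, $\gamma(i)$ minimizes the weight outside $X_q$, so this is the map defined in [2, (22)].

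**Theorem 1.** *For $1\le i\le k$,*

$$x\notin X_{\gamma(i)}\ \Rightarrow\ u_i'(x)\le\left(\frac{2n}{\alpha^2}\right)^{1/\omega}. \tag{4}$$

*Proof.* The characteristic functions of $P$, with one point of each set as its center, form a competitor of cost at most $nD^2$. Hence $J'\le nD^2$.

Put $q=\gamma(i)$, let $x\in X_r$ with $r\ne q$, and let $y$ be a point of $X_q$ nearest to $v_i'$. The triangle inequality and the choice of $q$ give, respectively,

$$\delta^2\le d(x,y)^2\le 2\,d(x,v_i')^2+2\,d(y,v_i')^2,\qquad u_i'(x)^\omega\le m_i(r)\le m_i(q).$$

Therefore

$$u_i'(x)^\omega\,\delta^2\ \le\ 2\left[u_i'(x)^\omega d(x,v_i')^2+m_i(q)\,d(y,v_i')^2\right]\ \le\ 2J'\ \le\ 2nD^2. \tag{5}$$

The middle inequality holds because, in the $i$th inner sum of (3), the point $x$ contributes the first term in the bracket and the points of $X_q$ together contribute at least the second. Division by $\delta^2$ gives (4). (Q.E.D.)

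**Theorem 2** (Dunn's theorem). *Let $0<\epsilon<1$. If $\alpha^2\ge 2n(k/\epsilon)^\omega$, then for $1\le i\le k$,*

$$x\notin X_{\gamma(i)}\ \Rightarrow\ 0\le u_i'(x)\le\frac{\epsilon}{k}. \tag{6}$$

*Whenever (6) holds for all $i$, the map $\gamma$ is a permutation of $\{1,\dots,k\}$, and for $1\le i\le k$,*

$$x\in X_{\gamma(i)}\ \Rightarrow\ 1-\frac{k-1}{k}\,\epsilon\le u_i'(x)\le1. \tag{7}$$

*Proof.* The first assertion is immediate from (4). Now assume (6). Given $q$, take a point $x\in X_q$. By (2), some $i$ has $u_i'(x)\ge1/k>\epsilon/k$, and (6) then forces $\gamma(i)=q$. Thus $\gamma$ is onto, and so it is a permutation. A point of $X_{\gamma(i)}$ consequently lies outside $X_{\gamma(j)}$ for all $j\ne i$. Its other $k-1$ memberships are each at most $\epsilon/k$, and (7) follows from (2). (Q.E.D.)

When $P$ is maximally separated we have $\alpha=\bar\alpha(k)$, and Theorems 1 and 2 give estimate (21) and Theorem 6 of [2], with the same map $\gamma$ and the same constants. In particular, after relabeling, each $u_i'$ is uniformly within $\epsilon$ of the characteristic function of $X_i$ as soon as $\bar\alpha(k)^2\ge2n(k/\epsilon)^\omega$. For fixed $n$, $k$ and $\omega$, the error therefore tends to zero as $\bar\alpha(k)\to\infty$.

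Optimality entered only through the inequality $J'\le nD^2$. Both theorems thus hold for every pair $(u,v)$ of cost at most $nD^2$, with $\gamma$ defined from $u$. They also cover the choice $\mathcal L=X$, in which the centers must be data points.

## 4. The Total Misplaced Membership

The proof of the main theorem is complete. It remains to recover the summed form of (4), which is Theorem 5 of [2]. This is the only place where an inner product is used.

**Theorem 3.** *If $V$ is a real inner product space and $\mathcal L$ is the linear span of $X$, then*

$$\sum_{i=1}^k\ \min_{1\le q\le k}\ \sum_{x\in X-X_q}u_i'(x)^\omega\ \le\ \frac{2n}{\alpha^2}. \tag{8}$$

*Proof.* Let $S$ denote the left side of (8). By the triangle inequality, at most one set of $P$ has a point at distance less than $\delta/2$ from $v_i'$. So for each $i$ there is a $q$ such that $\|x-v_i'\|\ge\delta/2$ for all $x\in X-X_q$. Retaining only these terms in (3), we get

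$$\tfrac14\,\delta^2S\le J'. \tag{9}$$

Let $n_q$ be the number of points of $X_q$, and let $c_q\in\mathcal L$ be their centroid. Expand $\|(x-c_q)-(y-c_q)\|^2$ and sum over $x,y\in X_q$. The cross terms sum to zero, so

$$2n_q\sum_{x\in X_q}\|x-c_q\|^2=\sum_{x,y\in X_q}\|x-y\|^2\le n_q^2D^2.$$

The characteristic functions of $P$, with centers $c_q$, therefore have cost at most $nD^2/2$. Hence $J'\le nD^2/2$, and (9) gives (8). (Q.E.D.)
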